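\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{\emph{#1.}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bg}{\bar\gamma}

\begin{document}

\title{How Much Irrationality Stops Extortion?\\A Sharp Threshold for Two-party Escrows with Spiteful or Obedient Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice buys a physical good from Bob, for a price $x$, through an escrow contract that cannot see whether the good arrives. Goharshady showed that rational parties cannot do this safely without a third party, since auxiliary smart contracts enable extortion. We determine how much irrationality is needed to escape this result. In our model, the parties are risk-neutral and both know whether the good arrived. Contracts are finite, commitments may be randomized, and no outsider injects money. The party who is in the right either obeys the protocol blindly or is willing to lose $\lambda$ coins for every coin that the other loses. These types are private and independent, with known distributions. Let $\Lambda_A$ and $\Lambda_B$ be the largest values of $\lambda$ on the two sides, counting obedience as $\infty$. We prove that an escrow in which no auxiliary contract makes extortion profitable exists if and only if $\Lambda_A\Lambda_B>1$, however rare the irrational types are. More precisely, we give an explicit constant $\kappa$ such that the infimum of the two sides' total gain from extortion, over all escrows that burn at most $M$ coins, is $\max\{x-\kappa M,0\}$. It is approached by a contract with three public moves. Above the threshold, given large enough deposits and damages for non-delivery, this contract yields delivery at the agreed expected price in every equilibrium, even if both sides deploy auxiliary contracts.
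\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Sales Escrows} A sales escrow holds the funds of a buyer, Alice, and a seller, Bob, while a physical good travels between them. A smart contract can hold the funds, but it cannot observe the parcel. It must either consult a third party or rely on what the two sides tell it. The classical design of the second kind is BitHalo~\cite{bithalo}. Both sides post deposits and declare whether the good arrived, and conflicting declarations burn the deposits.

\paragraph{Extortion} Goharshady~\cite{goh} observed that the threat of burning can be turned against the honest side. If Bob keeps the good and binds himself to declaring it delivered, a rational Alice would rather pay than lose her deposit. Hiding the declarations does not help, because Bob can bind himself in an \emph{auxiliary} contract. From six axioms, Goharshady derived a trilemma: an escrow needs a third party, needs irrational users, or admits extortion.

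\paragraph{Known Defenses} Hall-Andersen and Schwartzbach~\cite{has} gave a general model of games whose players can deploy contracts. Landis and Schwartzbach~\cite{ls} used it to analyze two escrows. They found that the escrow of~\cite{ak}, which is for digital goods, can be attacked. The escrow of~\cite{sch} resists their attacks, but it calls an arbiter. They left the design of resilient mechanisms as an open direction.

\paragraph{Irrationality} The trilemma does not say whether irrationality actually helps. A buyer who is certain to punish can deter a cheating seller, but real populations are mixed. An attacker can offer a menu of side deals that sorts the victims and buys off the dangerous ones. Larger penalties are not an obvious remedy either, since a penalty that protects Alice is also a weapon that she can use against Bob. We study the two behaviors that~\cite{goh} identifies as irrational. A \emph{spiteful} party is willing to lose $\lambda$ coins for every coin lost by the other side, as in the linear model of Levine~\cite{levine}. An \emph{obedient} party follows the protocol and ignores threats, like the commitment types of Kreps and Wilson~\cite{kw}.

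\paragraph{Irrationality in Mechanism Design} Such behavior is known to matter for enforcement. Dufwenberg, Smith and Van Essen~\cite{dsv} showed that vengeance can mitigate hold-up. Fehr, Powell and Wilkening~\cite{fpw} showed that retaliation breaks standard mechanisms, and designed one that takes it into account. Closest to our setting, Matsushima and Noda~\cite{mn} used a small fraction of behavioral agents to make the equilibrium of an on-chain court unique. Our question is what survives when the parties can write arbitrary further contracts. This relates it to implementation with renegotiation~\cite{mm}, with the addition of committed threats and private types.

\paragraph{Our Contribution} We consider finite contracts between two risk-neutral parties who both observe the delivery and receive no outside money. Only the party who is in the right can be spiteful. The types are private and independent, and their distributions are known. From these distributions we compute a constant $\kappa\in[0,1]$, and we prove the following for a good of price $x$:
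\begin{compactitem}
\item If the parties can commit to randomized strategies, then in every escrow that burns at most $M$ coins, the amounts that they can extort add up to at least $x-\kappa M$ (Theorem~\ref{thm:lower}). The escrow may use many rounds, hidden moves and randomness.
\item This bound is tight. If $\kappa M>x$, a contract with three public moves makes every attack unprofitable, whatever auxiliary contracts it uses (Theorem~\ref{thm:upper}).
\item We have $\kappa>0$ if and only if $\Lambda_A\Lambda_B>1$. Here $\Lambda_A,\Lambda_B$ are the largest levels of spite on the two sides, obedience counts as $\infty$, and $0\cdot\infty=0$. This is therefore the exact condition for a secure escrow to exist.
\item If $\kappa>0$, the least total deposit of a secure escrow lies between $x/\kappa$ and $2x/\kappa$. If the parties are obedient with positive probabilities $h_A,h_B$ and rational otherwise, it is exactly $x/(h_Ah_B)$ (Corollary~\ref{cor:deposit}).
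\item If $\kappa M$ exceeds the buyer's value, the trade is beneficial, and Bob owes damages for non-delivery, then \emph{every} equilibrium ends in delivery at expected price $x$. This holds even when both sides deploy auxiliary contracts, before or after shipping (Theorem~\ref{thm:eq}).
\end{compactitem}

Thus, the impossibility in~\cite{goh} reaches well beyond rational parties. It persists as long as nobody is obedient and nobody would pay more than one coin to destroy one coin of the other's. On the other hand, it disappears as soon as an arbitrarily small fraction of each side would. The threshold has a simple explanation. A punishment that costs Alice $P$ and Bob $Q$ appeals to her if her spite exceeds $P/Q$, and to him if his spite exceeds $Q/P$. The contract does not know who is in the right, so one punishment has to appeal to both.

\paragraph{Techniques} The ratio $Q/P$ is what Buterin~\cite{buterin} calls a griefing factor. The attacker faces a screening problem with type-dependent outside options~\cite{jullien}, which we solve by a convexification in the spirit of Myerson's ironing~\cite{myerson}. Our contract uses an expected-externality payment~\cite{agv} in the sequential form of Cr\'emer and Riordan~\cite{cr}. The idea of giving each party a guarantee, such that the guarantees exhaust the surplus, appears in the work of Cs\'oka~\cite{csoka}. What we add is that these payments should be computed from the convexified types, and that they are then optimal among all escrows.

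\section{Escrow with Irrational Parties}\label{sec:model}

In this section, we define the escrows, the parties and the attacks. We then introduce the constant $\kappa$. We write $z^+=\max\{z,0\}$.

\subsection{Specification of an Escrow Contract}

Let $\theta=1$ if the good is delivered and $\theta=0$ otherwise. Both parties learn $\theta$, but the contract does not. After the deposits are made and the delivery period ends, the parties interact with the contract. We allow this interaction to be any finite game, including games with hidden moves and chance moves.

Let $\Sigma_A$ and $\Sigma_B$ be the sets of pure strategies. For a pair of pure or mixed strategies, $u_A$ and $u_B$ denote the parties' expected payouts minus their deposits. The amount \emph{burnt} is
\[
\beta=-u_A-u_B.
\]
An \emph{escrow} for the price $x>0$ is such a game satisfying two axioms:
\begin{compactenum}
\item \textbf{Axiom of Conservation}: $\beta\ge0$ for all strategy pairs.
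\item \textbf{Axiom of Agreement}: For each $\theta$, the escrow prescribes strategies $\sigma_A^\theta\in\Sigma_A$ and $\sigma_B^\theta\in\Sigma_B$ which together give $u_B=\theta x$ and $u_A=-\theta x$.
\end{compactenum}
The escrow \emph{burns at most $M$} if $\beta\le M$ for all strategy pairs. Clearly, it cannot burn more than the total deposit.

\subsection{Spiteful and Obedient Parties}

We say that Alice is \emph{in the right} if $\theta=0$, and that Bob is in the right if $\theta=1$. This is the party who stands to lose if the contract gets $\theta$ wrong. When Alice is in the right, she behaves in one of two ways:
\begin{compactitem}
\item With probability $h_A$, she is \emph{obedient}. She plays the prescribed strategy and ignores everything else.
\item Otherwise, she is \emph{strategic} and maximizes the expectation of $u_A-\lambda u_B$, where her \emph{spite} $\lambda\in[0,\infty)$ is random. With $\alpha=\lambda/(1+\lambda)$, we have
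\[
u_A-\lambda u_B=(1+\lambda)(u_A+\alpha\beta).
\]
So she maximizes $u_A+\alpha\beta$. We call $\alpha\in[0,1)$ her \emph{type}.
\end{compactitem}
Bob is described in the same way by a probability $h_B$ and a type $\gamma$. These characteristics are private and independent across the parties, and their distributions are known. Strategies depend measurably on types.

Let $\Lambda_A=\infty$ if $h_A>0$, and otherwise let $\Lambda_A$ be the essential supremum of Alice's spite. Define $\Lambda_B$ likewise, and let $0\cdot\infty=0$. The rational parties of~\cite{goh} have $\Lambda_A=\Lambda_B=0$. A party who cares only about the difference between the two payoffs has spite $1$.

\subsection{Auxiliary Contracts}\label{sec:env}

We cover all auxiliary contracts at once by describing what they cannot do. Fix a non-empty set $D\subseteq\{0,1\}$. In the \emph{plain game}, Bob picks $\theta\in D$, Alice sees it, and they play the escrow. An \emph{environment} is any finite two-player game, possibly with chance moves, in which each play determines $\theta\in D$ and the total net payoffs $u_A,u_B$ over all contracts. Its moves may include messages, threats, bribes and counter-threats, in any order. We require two properties:
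\begin{compactenum}
\setcounter{enumi}{2}
\item \textbf{Axiom of No Subsidy}: $\beta=-u_A-u_B\ge0$ in every play.
\item \textbf{Axiom of Opting Out}: For each party $P$, every plain strategy $s$ has a counterpart $s^\circ$ in the environment. For every mixed strategy $T$ of the other party, there is a mixed plain strategy $\widehat T$ with the following property. For all $s$, the pairs $(s^\circ,T)$ and $(s,\widehat T)$ induce the same distribution of $\theta$. Conditioned on $\theta$, the expectations of $u_P$ and of $\beta$ are at least as large under the first pair as under the second.
\end{compactenum}
The strategy $s^\circ$ means ``play $s$ and ignore all other contracts''. If Alice does this, then whatever Bob and his contracts do amounts to some randomized strategy $\widehat T$ in the escrow. His contracts can give her money or burn more of his. They cannot take her money or restore burnt coins. An obedient party plays the counterpart of the prescribed strategy.

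\paragraph{Definition of Extortion} An \emph{attack by Bob} consists of an environment with $D=\{0\}$ and a mixed strategy $T$ for Bob. Alice follows the protocol if she is obedient, and otherwise plays a best response to $T$ for her type. Bob's \emph{gain} is his expected payoff $\E[u_B]$, i.e.~the money that he obtains without delivering. An attack by Alice is defined symmetrically with $D=\{1\}$. Her gain is $x+\E[u_A]$, i.e.~her discount on a delivered good.

Let $e_B$ be the supremum of the positive part of Bob's gain, over all attacks and all best responses. Define $e_A$ likewise. The escrow is \emph{secure} if $e_A=e_B=0$.

\subsection{Effective Spite}\label{sec:eff}

Suppose Bob offers to burn one coin, of which Alice pays $z\in[0,1]$ and he pays $1-z$. The types $\alpha>z$ want this, so the offer costs him
\[
R(z)=(1-z)\Pr[\alpha>z].
\]
Let $\varphi$ be the pointwise supremum of all convex $1$-Lipschitz functions on $[0,1]$ that lie below $R$. Then $\varphi$ is convex and $1$-Lipschitz, and $0\le\varphi\le R$. Since $R(1)=0$, it is non-increasing and vanishes at $1$. Hence, its right derivative defines a random variable $\alpha^*\in[0,1]$ by $\Pr[\alpha^*>z]=-\varphi'(z)$ for $z<1$. Equivalently,
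\[
\E(\alpha^*-z)^+=\varphi(z).
\]
If $f$ is a maximum of finitely many non-decreasing affine functions on $[0,1]$, then there are finitely many $m_j\ge0$ and $z_j\in[0,1)$ with
\begin{equation}\label{eq:hinge}
\begin{aligned}
f(a)&=f(0)+\textstyle\sum_j m_j(a-z_j)^+,\\
\E f(\alpha^*)&=f(0)+\textstyle\sum_j m_j\varphi(z_j).
\end{aligned}
\end{equation}

Alice's \emph{effective type} $\ba$ equals $1$ with probability $h_A$ and is distributed as $\alpha^*$ otherwise. Define $\gamma^*$ and $\bg$ for Bob in the same way, independently of Alice. Our central quantity is
\begin{equation}\label{eq:kappa}
\kappa=\E(\ba+\bg-1)^+.
\end{equation}

\begin{lemma}\label{lem:threshold}
We have $\kappa>0$ if and only if $\Lambda_A\Lambda_B>1$.
\end{lemma}
\begin{proof}
The function $z\mapsto\E(\alpha-z)^+$ is convex, $1$-Lipschitz and at most $R$. Therefore, $\E(\alpha-z)^+\le\varphi(z)\le R(z)$. For $z<1$, both outer terms are positive exactly when $\Pr[\alpha>z]>0$. So $\alpha^*$ and $\alpha$ have the same essential supremum. It follows that the essential supremum of $\ba$ is $\Lambda_A/(1+\Lambda_A)$, read as $1$ if $\Lambda_A=\infty$. The same holds for Bob. By independence, $\kappa>0$ exactly when these two numbers add up to more than $1$, which is equivalent to $\Lambda_A\Lambda_B>1$.
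\end{proof}

\paragraph{Rare Obedience} If all strategic parties have spite $0$, then $\alpha^*=\gamma^*=0$ and $\kappa=h_Ah_B$.

\paragraph{Rare Spite} Let $h_A=h_B=0$. Suppose that Alice has spite $\lambda_A>0$ with probability $p$ and spite $0$ otherwise, where $p\le\alpha_0=\lambda_A/(1+\lambda_A)$. Then $\varphi(0)\le p$ and $\varphi(\alpha_0)=0$, so convexity gives $\varphi(z)\le p(1-z/\alpha_0)^+$. The right side is convex, $1$-Lipschitz and below $R$, so equality holds. Thus, $\ba=\alpha_0$ with probability $p/\alpha_0$, and $\ba=0$ otherwise. If Bob is described likewise by $\lambda_B$ and $q$, then
\[
\kappa=pq\Big(1-\frac1{\lambda_A\lambda_B}\Big)^+.
\]

\section{The Menu Attack}\label{sec:attack}

In this section, we extend the auxiliary contract attack to irrational victims. We first show how much an attacker can obtain from a given threat, and then how to choose the threat.

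\subsection{Buying Off a Spiteful Victim}

A spiteful victim can be paid in two currencies: money, and damage to the attacker. The following lemma gives the attacker a cheap combination of the two.

\begin{lemma}\label{lem:menu}
Let $f$ be as in~\eqref{eq:hinge} and let $\eps>0$. There are $k\in\mathbb R$ and finitely many $m_i\ge0$ and $z_i\in[0,1]$ such that
\begin{align}
k+\textstyle\sum_i m_i(a-z_i)^+&\ge f(a)\quad\text{for all }a\in[0,1],\label{eq:dom}\\
k+\textstyle\sum_i m_iR(z_i)&\le\E f(\alpha^*)+\eps.\label{eq:cost}
\end{align}
\end{lemma}
\begin{proof}
For any bounded $f$, let $C(f)$ be the infimum of the left side of~\eqref{eq:cost} subject to~\eqref{eq:dom}. It is finite, since a large constant is feasible and $k\ge f(0)$ always holds. The functional $C$ is monotone, subadditive and positively homogeneous, and it commutes with adding constants.

Let $\chi(z)$ be the value of $C$ on the function $a\mapsto(a-z)^+$. Clearly, $\chi\le R$. For each $a$, the expression $(a-z)^+$ is convex and $1$-Lipschitz in $z$. By the listed properties of $C$, so is $\chi$. Hence, $\chi\le\varphi$. Using~\eqref{eq:hinge}, we get
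\[
C(f)\le f(0)+\textstyle\sum_j m_j\chi(z_j)\le\E f(\alpha^*).\qedhere
\]
\end{proof}

Let $\theta=0$ and fix a mixed strategy $\tau$ of Bob in the escrow. This is his \emph{threat}. Against it, a type $a$ can obtain
\[
r_\tau(a)=\max_{s\in\Sigma_A}\,(u_A+a\beta)(s,\tau).
\]
Bob applies Lemma~\ref{lem:menu} to $f=r_\tau$, picks a small $\delta>0$, and sets $k'=k+\delta(1+\sum_i m_i)$. He then deploys an auxiliary contract with the following terms:
\begin{compactitem}
\item Unless Alice accepts the offer below, Bob is bound to play $\tau$.
\item If she accepts, both are bound to play $(\sigma_A^0,\sigma_B^0)$, so the escrow returns the deposits. Bob pays her $k'$, which may be negative.
\item When accepting, she may also select any set of items from a menu. Item $i$ burns $m_i$ coins, of which she pays $(z_i+\delta)m_i$ and Bob pays the rest.
\end{compactitem}
Adding the option of deploying this contract to the plain game gives an environment. No money is created, Alice can opt out by refusing, and Bob can opt out by not deploying it.

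By accepting, a type $\alpha$ obtains
\[
k'+\textstyle\sum_i m_i(\alpha-z_i-\delta)^+\ge r_\tau(\alpha)+\delta,
\]
where we used~\eqref{eq:dom}. So every strategic Alice accepts. She selects an item with $m_i>0$ only if $\alpha\ge z_i+\delta$, and it then costs Bob at most $(1-z_i)m_i$. By~\eqref{eq:cost}, Bob's expected payoff against a strategic Alice is at least
\[
-k'-\textstyle\sum_i m_iR(z_i)\ge-\E r_\tau(\alpha^*)-\eps-\delta\big(1+\sum_i m_i\big).
\]
Against an obedient Alice, he gets $-(u_A+\beta)(\sigma_A^0,\tau)$. Letting first $\delta$ and then $\eps$ tend to $0$, we obtain $e_B\ge-L_A(\tau)$, where
\[
L_A(\tau)=h_A(u_A+\beta)(\sigma_A^0,\tau)+(1-h_A)\,\E r_\tau(\alpha^*).
\]
When $\theta=1$, Alice can mount the same attack with any mixed threat $\sigma$. Define
\begin{align*}
L_B(\sigma)={}&h_B(u_B+\beta)(\sigma,\sigma_B^1)\\
&+(1-h_B)\,\E\max_{t\in\Sigma_B}(u_B+\gamma^*\beta)(\sigma,t).
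\end{align*}
Then $e_A\ge x-L_B(\sigma)$. Hence, for all $\sigma$ and $\tau$,
\begin{equation}\label{eq:sum}
e_A+e_B\ge x-L_A(\tau)-L_B(\sigma).
\end{equation}

\subsection{A Particular Attack on the Classical Escrow}

Consider BitHalo with deposits $d_A$ and $d_B$, and let $M=d_A+d_B$. Grant it perfectly simultaneous declarations, and let both threats be fair coin tosses. Declaring the truth is then optimal for every type of victim, which gives
\[
L_A=\frac{M\,\E\ba-d_A}{2},\qquad L_B=\frac{x+M\,\E\bg-d_B}{2}.
\]
By~\eqref{eq:sum}, we have $e_A+e_B\ge\frac x2+\frac M2(1-\E\ba-\E\bg)$. In the rare spite example, $\E\ba=p$ and $\E\bg=q$. So if $p+q<1$, this escrow is insecure for all deposits, and the bound on extortion grows with the deposits. Irrational users alone do not repair it.

\subsection{A General Attack on any Escrow Contract}

Now consider any escrow that burns at most $M$. We find the threats by imagining that \emph{both} parties are in the right and play according to their effective types.

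Fix $\eps>0$. For $a\in[0,1]$ and a mixed strategy $\tau$, let $\ell_A(a,\tau)$ be the mixed strategy that plays $s\in\Sigma_A$ with probability proportional to $\exp((u_A+a\beta)(s,\tau)/\eps)$. It is continuous in $(a,\tau)$. Its value for type $a$, plus $\eps$ times its entropy, equals
\[
\eps\ln\textstyle\sum_s\exp\big((u_A+a\beta)(s,\tau)/\eps\big)\ge r_\tau(a).
\]
So its value is at least $r_\tau(a)-\eps\ln|\Sigma_A|$. Define $\ell_B(a,\sigma)$ symmetrically. By Brouwer's fixed-point theorem, there are mixed strategies $\sigma,\tau$ with
\begin{align*}
\sigma&=h_A\sigma_A^0+(1-h_A)\,\E\,\ell_A(\alpha^*,\tau),\\
\tau&=h_B\sigma_B^1+(1-h_B)\,\E\,\ell_B(\gamma^*,\sigma).
\end{align*}

Draw a pair $(\ba,s)$ as follows. With probability $h_A$, it is $(1,\sigma_A^0)$. Otherwise, $\ba=\alpha^*$ and $s$ is drawn from $\ell_A(\alpha^*,\tau)$. Draw $(\bg,t)$ analogously and independently. Then $s$ has distribution $\sigma$ and $t$ has distribution $\tau$, so
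\begin{align*}
L_A(\tau)&\le\E\big[(u_A+\ba\beta)(s,t)\big]+\eps\ln|\Sigma_A|,\\
L_B(\sigma)&\le\E\big[(u_B+\bg\beta)(s,t)\big]+\eps\ln|\Sigma_B|.
\end{align*}
Since $u_A+u_B=-\beta$ and $0\le\beta\le M$, the two expectations add up to
\[
\E\big[(\ba+\bg-1)\,\beta(s,t)\big]\le\kappa M.
\]
We substitute this into~\eqref{eq:sum} and let $\eps\to0$. Together with Lemma~\ref{lem:threshold}, this proves our first theorem.

\begin{theorem}\label{thm:lower}
In the model of Section~\ref{sec:model}, every escrow for the price $x$ that burns at most $M$ satisfies
\[
e_A+e_B\ge x-\kappa M.
\]
In particular, if $\Lambda_A\Lambda_B\le1$, then $e_A+e_B\ge x$ for every escrow, regardless of its deposits.
\end{theorem}

Note that the attacks work however the victims break ties. Moreover, unlike~\cite{goh}, we make no assumption on the payoffs that follow a disagreement.

\section{Escrow with a Right to Burn}\label{sec:defense}

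We now give a contract that matches Theorem~\ref{thm:lower}. The idea is that Bob can contest a complaint only by selling Alice the right to burn $M$ coins. He chooses how the loss would be split, and the contract sets the premium.

\subsection{Specification of the Contract}

The parameters are $M\ge0$, a finite non-empty set of \emph{shares} $S\subset(0,1]$, and a margin $\eta\in[0,\kappa M]$. Define
\[
\psi(z)=\E(\ba-z)^+,\qquad y(g)=M\psi(1-g)-\eta.
\]
After the delivery period, there are at most three public moves:
\begin{compactenum}
\item Alice either \emph{pays} $x$, which ends the contract, or \emph{complains}.
\item Bob either \emph{refunds}, which ends the contract with no transfer, or names a share $g\in S$. In the latter case, the premium $y(g)$ moves from Alice to Bob.
\item Alice either \emph{yields} or \emph{burns}. Burning destroys $gM$ of Bob's coins and $(1-g)M$ of her own.
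\end{compactenum}
A party who misses a deadline is taken to pay, refund or yield, respectively. The net payoffs are as follows.

\begin{center}
\begin{tabular}{|l||c|c|}\hline
Outcome & $u_A$ & $u_B$\\ \hline\hline
pay & $-x$ & $x$\\ \hline
refund & $0$ & $0$\\ \hline
$g$, yield & $-y(g)$ & $y(g)$\\ \hline
$g$, burn & $-y(g)-(1-g)M$ & $y(g)-gM$\\ \hline
\end{tabular}
\end{center}

If $\theta=1$, the protocol tells Alice to pay, and Bob to answer a complaint with the largest share. If $\theta=0$, it tells Alice to complain and to burn if contested, and Bob to refund. Both escrow axioms hold, and the contract burns at most $M$.

Since $\psi(1-g)\le g$, Alice loses at most $\max\{x,M\}$. Since $\kappa\le\E\ba$, we also have
\[
gM-y(g)=M\,\E\min\{g,1-\ba\}+\eta\le M.
\]
So deposits of $\max\{x,M\}$ from Alice and $M$ from Bob suffice.

\subsection{Game-theoretic Analysis}

We first show what each party can guarantee in the escrow alone, on average over the effective types.

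For $a\in[0,1]$, let $s_a$ be the strategy in which Alice complains and then burns if and only if $a\ge1-g$. If Bob names $g$, it gives $u_A+a\beta=-y(g)+M(a-1+g)^+$. By the choice of the premium, for every strategy $t\in\Sigma_B$,
\begin{equation}\label{eq:guarA}
\E\big[(u_A+\ba\beta)(s_{\ba},t)\big]=
\begin{cases}0&\text{if $t$ refunds,}\\ \eta&\text{otherwise.}\end{cases}
\end{equation}

Let $[a]$ be the largest element of $S\cup\{0\}$ that is at most $a$. Let $t_a$ be the strategy in which Bob names $[a]$, or refunds if $[a]=0$. If Alice burns, then $u_B+a\beta$ changes by $(a-[a])M\ge0$. So after a complaint, $t_a$ gives $u_B+a\beta\ge M\psi(1-[a])-\eta$. This includes the case of a refund, because $\psi(1)=0$. Let
\[
\kappa_S=\E\,\psi(1-[\bg])=\E(\ba+[\bg]-1)^+.
\]
Then, for every strategy $s\in\Sigma_A$,
\begin{equation}\label{eq:guarB}
\E\big[(u_B+\bg\beta)(s,t_{\bg})\big]\ge
\begin{cases}x&\text{if $s$ pays,}\\ \kappa_SM-\eta&\text{otherwise.}\end{cases}
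\end{equation}
Note that $s_1=\sigma_A^0$ and $t_1=\sigma_B^1$ are the prescribed strategies. For the grid $S=\{1/N,2/N,\dots,1\}$, we have $\kappa_S\ge\kappa-1/N$.

\subsection{A Defense Against all Auxiliary Contracts}

The guarantees above concern effective types, whereas the attacker faces real ones. The next lemma connects the two. It is the converse of Lemma~\ref{lem:menu} and shows that no side deal is cheaper than the menu attack. We state it for Alice, and it holds symmetrically for Bob.

\begin{lemma}\label{lem:rent}
Let $w$ and $b\ge0$ be real functions on a finite set of strategies, extended linearly to mixtures. Let $(\pi_a)_{a\in[0,1]}$ be a measurable family of strategies. Suppose that an obedient Alice plays $\pi_1$, and that a strategic Alice of type $\alpha$ maximizes $w+\alpha b$. Then the expectation of $w+b$ under her actual play is at least
\[
\E\big[w(\pi_{\ba})+\ba\,b(\pi_{\ba})\big].
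\]
\end{lemma}
\begin{proof}
The obedient case contributes $h_A(w+b)(\pi_1)$ to both sides. For the strategic case, let $f(a)$ be the maximum of $w+ab$, and write it as in~\eqref{eq:hinge}. Let $w_\alpha,b_\alpha$ be the values obtained by type $\alpha$. The line $a\mapsto w_\alpha+ab_\alpha$ lies below $f$ and touches it at $\alpha$. So if $\alpha>0$, then $b_\alpha$ is at least the left slope of $f$ at $\alpha$, that is,
\[
b_\alpha\ge\textstyle\sum_{j:z_j<\alpha}m_j.
\]
For $\alpha=0$, this holds because $b\ge0$. Therefore,
\begin{align*}
w_\alpha+b_\alpha&=f(\alpha)+(1-\alpha)b_\alpha\\
&\ge f(0)+\textstyle\sum_{j:z_j<\alpha}m_j(1-z_j).
\end{align*}
Taking expectations and using $R\ge\varphi$ gives
\[
\E[w_\alpha+b_\alpha]\ge f(0)+\textstyle\sum_j m_jR(z_j)\ge\E f(\alpha^*).
\]
Finally, $f(\alpha^*)\ge w(\pi_{\alpha^*})+\alpha^*b(\pi_{\alpha^*})$ by the definition of $f$.
\end{proof}

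Consider any attack $T$ by Bob. Let $w$ and $b$ be the expectations of $u_A$ and $\beta$ against $T$, as functions of Alice's strategy in the environment. We have $b\ge0$ by the axiom of no subsidy. We apply, in this order, Lemma~\ref{lem:rent} with $\pi_a=s_a^\circ$, the axiom of opting out, and~\eqref{eq:guarA}:
\begin{align*}
-\E[u_B]=\E[u_A+\beta]&\ge\E\big[(u_A+\ba\beta)(s_{\ba}^\circ,T)\big]\\
&\ge\E\big[(u_A+\ba\beta)(s_{\ba},\widehat T)\big]\ge0.
\end{align*}
For an attack by Alice, the same steps with $t_a^\circ$ and~\eqref{eq:guarB} give $-\E[u_A]\ge\min\{x,\kappa_SM-\eta\}$. Hence,
\begin{equation}\label{eq:gains}
e_B=0,\qquad e_A\le(x-\kappa_SM+\eta)^+.
\end{equation}

Take $\eta=0$ and let $S$ be the grid. As $N\to\infty$, the bound tends to $(x-\kappa M)^+$. If $\kappa M>x$, it equals $0$ for large $N$, and we also have $M>x$. Combining this with Theorem~\ref{thm:lower} and Lemma~\ref{lem:threshold}, we obtain our main result.

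\begin{theorem}\label{thm:upper}
In the model of Section~\ref{sec:model}, for every price $x>0$ and every $M\ge0$,
\[
\inf\,(e_A+e_B)=\max\{x-\kappa M,\,0\},
\]
where the infimum ranges over all escrows that burn at most $M$. If $\kappa M>x$, there is a secure escrow with three public moves, no chance moves, and a deposit of $M$ from each party. A secure escrow exists if and only if $\Lambda_A\Lambda_B>1$.
\end{theorem}

\begin{corollary}\label{cor:deposit}
Suppose $\kappa>0$. The infimum of the total deposit over all secure escrows lies in $[x/\kappa,\,2x/\kappa]$. If $\bg$ takes only one non-zero value, as in both examples of Section~\ref{sec:eff}, it equals $x/\kappa$ and is attained.
\end{corollary}
\begin{proof}
The first claim follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. For the second, let $g$ be the non-zero value, and take $S=\{g\}$, $\eta=0$ and $M=x/\kappa$. Then $\kappa_S=\kappa$, so the contract is secure by~\eqref{eq:gains}. Since $\kappa\le\psi(1-g)\le g$, we have $x\le y(g)\le gM$. Thus, the deposits $y(g)+(1-g)M$ and $gM-y(g)$ cover all outcomes. They add up to $M$.
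\end{proof}

For example, suppose that one third of each side has spite $2$ and the rest is rational. Then $\kappa=1/12$, and each party deposits $6x$. After a complaint, Bob either refunds or takes $2x$ from Alice. In the latter case, she may spend $4x$ to destroy $8x$ of his. No auxiliary contract makes extortion profitable here, and no escrow achieves this with a smaller total deposit.

\subsection{When Both Sides Deploy Contracts}

So far, there was one attacker and $\theta$ was fixed. We now take any environment with $D=\{0,1\}$. Both sides may threaten each other, and Bob may decide whether to ship based on how the negotiation goes.

Let the good be worth $v$ to Alice and cost Bob $c$, where $0\le c\le x\le v$ and $c<v$. Strategic parties maximize the expectations of
\[
u_A+\theta v+(1-\theta)\alpha\beta\quad\text{and}\quad u_B-\theta c+\theta\gamma\beta,
\]
respectively. For each fixed $\theta$, the party in the right thus has the preferences of Section~\ref{sec:model}, and the other party is rational. An obedient Bob delivers, and obedient parties follow the protocol for the true $\theta$. Bayes--Nash equilibria exist, since this holds for all games with finitely many actions, independent types and bounded payoffs~\cite{mw}.

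Suppose $\kappa M>v$. We run our contract with $v$ in place of $x$, and let Bob pay Alice $v-x$ up front. The net price is then $x$, and a refund leaves her with damages of $v-x$. We call this the \emph{contract with damages}. We take $S$ to be a grid with $(\kappa-1/N)M>v$ and set $2\eta=(\kappa-1/N)M-v$. Thus, $\eta>0$ and $\kappa_SM-\eta\ge v+\eta$. The up-front payment only shifts both utilities by constants, so we omit it in the analysis.

Fix an equilibrium. Let $Q$ and $T$ be the strategies of Alice and Bob, averaged over all their types, including the obedient ones. By independence, each strategic type best-responds to the other side's average strategy.

Apply Lemma~\ref{lem:rent} to Alice, with $w=\E[u_A+\theta v]$ and $b=\E[(1-\theta)\beta]$ computed against $T$. Let $\pi_a$ be the counterpart of ``pay if $\theta=1$ and play $s_a$ otherwise''. In the plain game, paying gives $u_A+v=0$, and the case $\theta=0$ is covered by~\eqref{eq:guarA}. By the axiom of opting out,
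\begin{equation}\label{eq:eqA}
\E[u_A+\theta v+(1-\theta)\beta]\ge0.
\end{equation}
Next, apply the lemma to Bob, with $w=\E[u_B-\theta c]$ and $b=\E[\theta\beta]$ computed against $Q$. Let $\pi_a$ be the counterpart of ``deliver and play $t_a$''. Let $\rho$ be the probability that $\widehat Q$ complains after a delivery. By opting out and~\eqref{eq:guarB},
\begin{equation}\label{eq:eqB}
\E[u_B-\theta c+\theta\beta]\ge v-c+\eta\rho.
\end{equation}
Adding~\eqref{eq:eqA} and~\eqref{eq:eqB} yields
\[
(v-c)\,\E[\theta]\ge v-c+\eta\rho.
\]
So $\theta=1$ almost surely, $\rho=0$, and both inequalities are tight. In particular, $\E[u_B+\beta]=v$.

Since $\rho=0$, delivering and opting out gives Bob an expected $u_B$ of at least $v$. An obedient Bob does exactly this, and a strategic Bob could do so. Let $\gamma'=0$ for an obedient Bob and $\gamma'=\gamma$ otherwise. Then $\E[u_B+\gamma'\beta]\ge v$, and hence $\E[(1-\gamma')\beta]\le0$. As $\gamma'<1$ and $\beta\ge0$, we conclude that $\beta=0$ almost surely and $\E[u_B]=v$. Restoring the up-front payment gives the following theorem.

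\begin{theorem}\label{thm:eq}
Let the utilities be as above, with $0\le c\le x\le v$, $c<v$ and $\kappa M>v$. In every Bayes--Nash equilibrium of every environment over the contract with damages, the good is delivered and nothing is burnt, with probability $1$. Alice's expected net payment to Bob is exactly $x$.
\end{theorem}

\paragraph{Assumptions} We close by explaining the role of each modeling choice.
\begin{compactitem}
\item \textbf{Commitments.} Theorem~\ref{thm:lower} treats commitment to a mixed strategy as a primitive. The bonds of~\cite{goh} bind a party to a pure strategy. To randomize, one can draw that strategy from a hashed secret seed and public randomness, and require the seed to be opened after the escrow ends. The security of our contract does not depend on which commitments are available.
\item \textbf{Spite.} We assume that spite is linear in money and is felt only by the party in the right. Without obedient parties, some dependence on $\theta$ is unavoidable. Otherwise, the settlement game would have the same equilibria whether or not the good arrived.
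\item \textbf{Known Distributions.} The contract only needs lower bounds on spite. For fixed $h_A$ and $h_B$, stochastically larger spite increases $R$, and hence $\E(\ba-z)^+$ and $\E(\bg-z)^+$. With the premium unchanged, the left side of~\eqref{eq:guarA} can only grow. For the grid, the guarantee $(\kappa-1/N)M-\eta$ in~\eqref{eq:guarB} also remains valid.
\item \textbf{Two Parties.} Payments to outsiders, such as fees, count as burnt. Payments from outsiders, including insurance, are excluded by the axiom of no subsidy. Opting out also presumes that a party's transactions cannot be censored until the deadline.
\item \textbf{Meaning of Security.} Security means that attacks do not make money. An attacker who does not care about profit can still cause harm. We also do not cover parties who sincerely disagree about $\theta$, or the decision to enter the escrow.
\end{compactitem}

\section{Conclusion}\label{sec:conclusion}

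We asked how much irrationality a two-party escrow needs in order to withstand auxiliary contracts. For risk-neutral parties with privately known linear spite or obedience, and without outside money, the answer has two parts. The intensity of irrationality decides whether a secure escrow exists, through the condition $\Lambda_A\Lambda_B>1$. Its distribution decides how much the escrow must be able to burn, through the ratio $x/\kappa$. Three public moves suffice to reach this limit, and no amount of interaction, hiding or randomness improves on it. It remains open to find the exact optimal deposit for general distributions, and to handle non-linear spite and outside insurers.

\begin{thebibliography}{19}
\bibitem{bithalo} D.~Zimbeck, ``Two party double deposit trustless escrow in cryptographic networks and Bitcoin,'' white paper, 2014.
\bibitem{goh} A.~K. Goharshady, ``Irrationality, extortion, or trusted third-parties: Why it is impossible to buy and sell physical goods securely on the blockchain,'' in \emph{IEEE Blockchain}, 2021. arXiv:2110.09857.
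\bibitem{has} M.~Hall-Andersen and N.~I. Schwartzbach, ``Game theory on the blockchain: A model for games with smart contracts,'' in \emph{SAGT}, 2021.
\bibitem{ls} D.~Landis and N.~I. Schwartzbach, ``Which games are unaffected by absolute commitments?'' in \emph{AAMAS}, 2024. arXiv:2305.04373.
\bibitem{ak} A.~Asgaonkar and B.~Krishnamachari, ``Solving the buyer and seller's dilemma: A dual-deposit escrow smart contract for provably cheat-proof delivery and payment for a digital good without a trusted mediator,'' in \emph{IEEE ICBC}, 2019. arXiv:1806.08379.
\bibitem{sch} N.~I. Schwartzbach, ``An incentive-compatible smart contract for decentralized commerce,'' in \emph{IEEE ICBC}, 2021. arXiv:2008.10326.
\bibitem{levine} D.~K. Levine, ``Modeling altruism and spitefulness in experiments,'' \emph{Review of Economic Dynamics}, vol.~1, 1998.
\bibitem{kw} D.~M. Kreps and R.~Wilson, ``Reputation and imperfect information,'' \emph{Journal of Economic Theory}, vol.~27, 1982.
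\bibitem{dsv} M.~Dufwenberg, A.~Smith, and M.~Van~Essen, ``Hold-up: With a vengeance,'' \emph{Economic Inquiry}, vol.~51, 2013.
\bibitem{fpw} E.~Fehr, M.~Powell, and T.~Wilkening, ``Behavioral constraints on the design of subgame-perfect implementation mechanisms,'' \emph{American Economic Review}, vol.~111, 2021.
\bibitem{mn} H.~Matsushima and S.~Noda, ``Mechanism design with blockchain enforcement,'' CREPE Discussion Paper 68, University of Tokyo, 2020.
\bibitem{mm} E.~Maskin and J.~Moore, ``Implementation and renegotiation,'' \emph{Review of Economic Studies}, vol.~66, 1999.
\bibitem{buterin} V.~Buterin, ``Discouragement attacks,'' manuscript, 2018.
\bibitem{jullien} B.~Jullien, ``Participation constraints in adverse selection models,'' \emph{Journal of Economic Theory}, vol.~93, 2000.
\bibitem{myerson} R.~B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, 1981.
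\bibitem{agv} C.~d'Aspremont and L.-A. G\'erard-Varet, ``Incentives and incomplete information,'' \emph{Journal of Public Economics}, vol.~11, 1979.
\bibitem{cr} J.~Cr\'emer and M.~H. Riordan, ``A sequential solution to the public goods problem,'' \emph{Econometrica}, vol.~53, 1985.
\bibitem{csoka} E.~Cs\'oka, ``A robust efficient dynamic mechanism,'' arXiv:2110.15219, 2021.
\bibitem{mw} P.~R. Milgrom and R.~J. Weber, ``Distributional strategies for games with incomplete information,'' \emph{Mathematics of Operations Research}, vol.~10, 1985.
\end{thebibliography}

\end{document}
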